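\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\MPC}{\mathsf{MPC}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\begin{document}

\title{A One-Step Lyapunov Proof of the Regret Bound for Adaptive Re-Planning under Model Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A One-Step Lyapunov Proof for Adaptive Re-Planning}
\institute{}
\maketitle

\begin{abstract}
A predictive controller saves computation by following a cached plan for several steps, at the risk of acting on stale predictions. Cheng et al.\ bound the dynamic regret of AdaReP, a rule that shrinks its tolerance for stale plans as the observed deviation and sensitivity grow. We give a short, self-contained proof of this bound. It rests on one potential: the total distance between the optimal trajectory and the optimal continuation from the current state. This potential contracts at every step, up to the error of the current action, so errors never have to be traced through time. The argument also removes one of the two monitor hypotheses and the mixed term of the bound. Its constants are explicit and independent of the planning horizon.
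\keywords{Adaptive replanning \and Model predictive control \and Dynamic regret \and Lyapunov functions.}
\end{abstract}

\section{Introduction}
Planning through a learned world model is expensive, and model predictive control (MPC) normally pays this price at every step. AdaReP, introduced by Cheng et al.~\cite{adarep}, keeps executing a cached plan until the observed state departs from the predicted one by more than an adaptive tolerance. Its main guarantee \cite[Theorem~2 and Corollary~2]{adarep} is a dynamic-regret bound in which the price of the tolerance does not grow with the sensitivity of the dynamics.

We ask how little is needed to prove this guarantee. The existing argument splits the squared error of each action into three terms and controls two of them by separate exponential estimates. It then appeals to the reduction of Lin et al.~\cite{lin21,lin22}, which follows the effect of every action error on every later state.

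Our proof measures a state by how far its \emph{entire optimal continuation} lies from the optimal trajectory. An optimal action deletes the first term of this sum, and that term is at least a fixed fraction of the whole. The result is a scalar recursion, and the regret bound follows from it by the triangle inequality and smoothness.

This paper makes three contributions:
\begin{itemize}
\item We prove the AdaReP bound from a \textbf{one-step recursion}, without invoking any lemma of \cite{adarep,lin21,lin22}.
\item We obtain a \textbf{smaller bound from fewer hypotheses}: the mixed term disappears, and the observed deviation need not dominate the mismatch.
\item We derive bounds for \textbf{fixed-step and fixed-threshold reuse} from the same recursion.
\end{itemize}

\section{Related Work}
\paragraph{Regret of predictive control and plan reuse.}
Lin et al.~\cite{lin21,lin22} turn perturbation bounds for a planner into regret bounds for step-wise MPC. We keep their notion of per-step error and their way of estimating it \cite[Lemma~3.1]{lin22}, and we replace their reduction to regret \cite[Lemma~3.2]{lin22}. The closest work is \cite{adarep}, which contains the only earlier proof of the adaptive bound that we know. From it we take the setting, the comparison through the cached state, and the observation that an exponential threshold cancels the sensitivity. Update schedules have also been analyzed for time-varying Markov decision processes \cite{musavi} and compared experimentally \cite{zhang}.

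\paragraph{Lyapunov functions and smooth costs.}
Summing a distance along trajectories is the classical construction of a converse Lyapunov function \cite{massera,datko}; see \cite{bof} for discrete time. Karapetyan et al.~\cite{karapetyan} treat a suboptimal controller as a disturbance of an incrementally stable benchmark, and Xu~\cite{xu} uses a recovery cost as a Lyapunov norm in online linear control. We apply the classical construction to the clairvoyant closed loop, for which the perturbation assumption already supplies the Lipschitz constant of the potential. Our passage from distance to cost is the standard self-bounding property of nonnegative smooth functions \cite{srebro}.

\section{Problem Setup}
We use the model of \cite{adarep}. States and actions lie in Euclidean spaces, the system follows $x_{t+1}=g_t(x_t,u_t)$, and an episode costs
\[
\cost=\sum_{t=0}^{T-1}f_t(x_t,u_t)+F_T(x_T).
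\]
The clairvoyant optimum $\OPT$ has trajectory $(x^*,u^*)$ with $x_0^*=x_0$, and $\Reg(\mathrm{ALG})\coloneqq\cost(\mathrm{ALG})-\cost(\OPT)$. The map $g_t$ has Lipschitz constant $L_t>0$. Let $L^{(m)}$ be the largest product of at most $m$ consecutive $L_t$, counting the empty product $1$, and put $L\coloneqq L^{(1)}$.

At a replanning time $p$, the controller optimizes over the next $k$ steps with predicted model parameters. It then executes this plan on a \emph{block} of at most $k$ steps. We write $p(t)$ for the start of the block containing $t$, and $y_t$ for the state that its plan predicts at time $t$. In particular, $y_p=x_p$.

The baseline $\MPC_k^m$ replans every $m$ steps. A threshold controller reuses its plan at time $t$ only if the deviation $d_t=\norm{\phi(x_t)-\phi(y_t)}$, measured in a representation $\phi$ before any refresh, is at most a tolerance $\epsilon_t$. The baseline $\MPC_{k,\epsilon}$ has $\epsilon_t=\epsilon$. AdaReP has
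\begin{equation}\label{eq:threshold}
\epsilon_t=\epsilon_0\exp(-\alpha_\delta D_t)\exp(-\alpha_LM_t),\qquad t\ge1,
\end{equation}
with $\epsilon_0,\alpha_\delta,\alpha_L>0$. In its idealized version, the two readings are $D_t=d_t$ and $M_t=\widehat L_t\coloneqq\norm{\phi(x_{t+1})-\phi(x_t)}/(\norm{u_t}+\gamma)$, where $\gamma>0$. In its practical version, they are the sliding-window averages $\bar d_t$ and $\bar L_{t-1}$ of these quantities.

Let $\rho_{p,\tau}$ be the error of the parameter predicted at time $p$ for stage $p+\tau$. Mismatch is measured by
\begin{equation}\label{eq:mismatch}
s_t\coloneqq\Big(\sum_{\tau=0}^{k-1}\omega_\tau\rho_{p(t),\tau}^2+c_k^2\Big)^{1/2},\quad
S\coloneqq\sum_{t=0}^{T-1}s_t^2,\quad
E\coloneqq\sum_{t=0}^{T-1}(s_t+s_t^2),
\end{equation}
where the fixed weights $\omega_\tau$ and $c_k$ are given in \eqref{eq:weights}. All bounds below have the shape
\[
\cR(B)\coloneqq\sqrt{\cost(\OPT)\,B}+B .
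\]

\section{Regret of Plan Reuse under Model Mismatch}
We state the results here and prove them in Appendix~\ref{sec:proofs}. Throughout, we make the local perturbation assumptions of \cite{adarep}, which Appendix~\ref{sec:assumptions} lists in full. They provide a smoothness constant $\ell$, a representation constant $c_\phi$, and bounds $A$ and $C$ on the planner's total sensitivity to its parameters and to its initial state.

\subsection{Fixed-step and fixed-threshold reuse}
Let $e_t$ be the distance from $u_t$ to the optimal action at the current state $x_t$. For every replanning rule, the value $P_t$ of our potential at $x_t$ satisfies
\begin{equation}\label{eq:recursion}
\norm{x_t-x_t^*}\le P_t,\qquad P_{t+1}\le\Big(1-\frac1C\Big)P_t+C\,L_te_t .
\end{equation}
Analyzing a rule therefore amounts to bounding the single product $L_te_t$.

\begin{theorem}[Non-adaptive reuse]\label{thm:fixed}
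Every controller whose blocks have length at most $m$, including $\MPC_k^m$, has regret $O\big(\cR(m(L^{(m)})^2E)\big)$. Moreover,
\[
\Reg(\MPC_{k,\epsilon})=O\big(\cR(L^2S+L^2\epsilon^2T)\big).
\]
\end{theorem}

Since $S\le E$, this gives both bounds of \cite[Theorem~1]{adarep} for the budget $E$ in \eqref{eq:mismatch}. We do not treat the variant of the fixed-step bound with a purely quadratic budget \cite[Theorem~3]{adarep}, on which the adaptive theorem does not depend.

\subsection{Adaptive thresholds}
A fixed tolerance contributes a term of order $L_t\epsilon$ to $L_te_t$. The threshold \eqref{eq:threshold} keeps this term bounded however large $L_t$ becomes.

\begin{theorem}[Adaptive reuse]\label{thm:main}
Consider either version of AdaReP. Suppose that, for some $\lambda>0$, we have $M_t\ge\lambda L_t$ whenever a plan is reused at time $t$. Then
\begin{gather*}
\Reg(\mathrm{AdaReP})\le\sqrt{2\ell\,\cost(\OPT)}\;\Delta+\frac{\ell}{2}\Delta^2,\\
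\text{where}\quad
\Delta=3C^3L\sqrt{AS}+\frac{2C^4}{\mathrm e\,c_\phi\lambda}\cdot\frac{\epsilon_0}{\alpha_L}\sqrt T .
\end{gather*}
Thus the regret is $O\big(\cR(L^2S+\epsilon_0^2T/\alpha_L^2)\big)$, and in particular
\begin{equation}\label{eq:target}
\Reg(\mathrm{AdaReP})=O\bigg(\cR\Big(L^2E+\frac{\epsilon_0}{\alpha_L^2}\Big(\epsilon_0+\frac1{\alpha_\delta}\Big)T\Big)\bigg).
\end{equation}
The hidden constants depend only on $\ell,A,C,c_\phi$ and $\lambda$.
\end{theorem}

Equation~\eqref{eq:target} is the main bound of \cite{adarep}. It is derived there for the idealized version under the two monitor conditions $\widehat L_t\ge\lambda L_t$ and $d_t\ge\mu s_t$. Theorem~\ref{thm:main} needs only the first, and its explicit bound does not involve $\alpha_\delta$.

\subsection{Analysis and discussion}
\paragraph{Two stages of the earlier proof disappear.}
The recursion \eqref{eq:recursion} replaces the expansion of each state deviation over all past errors, together with the double sum that results. It also carries the time-dependent factor $L_t$ automatically, whereas \cite[Lemma~3.2]{lin22} is stated for a single Lipschitz constant. Next, we add errors in the Euclidean norm and never expand a square. The mixed term $L_t^2\epsilon_ts_t$ therefore does not arise, and neither do the estimate and the hypothesis that controlled it. The price is a higher power of $C$ in the hidden constant.

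\paragraph{The practical threshold is covered.}
For the practical version, the monitor condition concerns the averaged reading $\bar L_{t-1}$. It follows from $\widehat L_j\ge\lambda L_j$, with $\lambda/\kappa$ in place of $\lambda$, if $L_t\le\kappa L_j$ for all $j$ in the window. If the hidden constant may depend on $k$ and $L$, then \eqref{eq:target} holds for both versions with no monitor condition at all, by Theorem~\ref{thm:fixed} with $m=k$.

\paragraph{Two conventions are made explicit.}
First, \cite{adarep} leaves the weights in \eqref{eq:mismatch} unspecified. Our choice \eqref{eq:weights} makes the constants independent of $k$. The theorems then hold for any other positive weights, with constants that also depend on the ratios between the two choices. Appendix~\ref{sec:example} shows that this dependence cannot be dropped.

Second, we normalize $L\ge1$, although individual $L_t$ may be arbitrarily small. Some such floor is necessary. If $T=1$, $g_0$ is constant and the cost is $(u_0-\xi_0^*)^2$, then every $L_0>0$ is a Lipschitz constant. Yet mispredicting $\xi_0^*$ by $\rho$ causes regret $\rho^2$, however small $L_0$ and $\epsilon_0$ are.

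\section{Conclusion}
The AdaReP regret bound follows from one contracting potential and one bound on the product of sensitivity and tolerance. The proof uses only the sensitivity factor of the threshold. Any benefit of the deviation factor lies beyond what this bound measures.

\begin{thebibliography}{11}
\bibitem{bof} Bof, N., Carli, R., Schenato, L.: Lyapunov theory for discrete time systems. arXiv:1809.05289 (2018)
\bibitem{adarep} Cheng, Y., Ma, X., Wang, X., Yang, M., Su, R., Liu, H., Chen, X., Li, S., Li, Q.: AdaReP: Adaptive re-planning under model mismatch for neural world-model predictive control. In: ICANN (2026). Full version: arXiv:2606.23079
\bibitem{datko} Datko, R.: Extending a theorem of A.\,M. Liapunov to Hilbert space. Journal of Mathematical Analysis and Applications \textbf{32}, 610--616 (1970)
\bibitem{karapetyan} Karapetyan, A., Balta, E.C., Iannelli, A., Lygeros, J.: Closed-loop finite-time analysis of suboptimal online control. arXiv:2312.05607 (2023)
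\bibitem{lin22} Lin, Y., Hu, Y., Qu, G., Li, T., Wierman, A.: Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity. In: Advances in Neural Information Processing Systems, vol.~35 (2022). arXiv:2210.12312
\bibitem{lin21} Lin, Y., Hu, Y., Sun, H., Shi, G., Qu, G., Wierman, A.: Perturbation-based regret analysis of predictive control in linear time varying systems. In: Advances in Neural Information Processing Systems, vol.~34 (2021). arXiv:2106.10497
\bibitem{massera} Massera, J.L.: On Liapounoff's conditions of stability. Annals of Mathematics \textbf{50}, 705--721 (1949)
\bibitem{musavi} Musavi, N., Puthumanaillam, G., Hernandez, R., Schafer, W., Ornik, M.: When should a robot replan? Regret-guided update scheduling in time-varying MDPs. arXiv:2606.16972 (2026)
\bibitem{srebro} Srebro, N., Sridharan, K., Tewari, A.: Smoothness, low noise and fast rates. In: Advances in Neural Information Processing Systems, vol.~23, pp. 2199--2207 (2010)
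\bibitem{xu} Xu, Y.: Online control via counterfactual tracking. arXiv:2607.13029 (2026)
\bibitem{zhang} Zhang, S., Liu, H., Qian, S., Shi, M.: Replanning in planar pushing with learned dynamics: Frequency, timing, and search effort. arXiv:2611.38568 (2026)
\end{thebibliography}

\appendix
\section{Overview}
Appendices~\ref{sec:prelims} and~\ref{sec:assumptions} record the planning problem and the hypotheses. Appendix~\ref{sec:proofs} contains the complete proofs. Appendix~\ref{sec:example}, which the proofs do not use, explains the choice of mismatch weights.

\section{Theory}
\subsection{Planning Preliminaries}\label{sec:prelims}
\paragraph{Planning problem.}
The dynamics and the cost of stage $t$ depend on a parameter $\xi_t$ with true value $\xi_t^*$. Let $\psi_i^n(z,\xi)$ be an optimal state--action sequence on $[i,n]$, started at $z$, for parameters $\xi=\xi_{i:n}$. If $n<T$, the last entry $\xi_n$ is a target state that determines the terminal objective. If $n=T$, the terminal objective is $F_T$. The plan made at time $p$ solves this problem on $[p,n]$, where $n=\min(p+k,T)$. It starts at $x_p$ and uses predictions $\xi_{j\mid p}$ and, if $n<T$, a target $\bar y_p$.

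\paragraph{Clairvoyant continuations.}
The \emph{continuation} from $z$ at time $i$ is $\psi_i^T(z,\xi^*)$. We write $x^*_{j\mid i}$ and $u^*_{j\mid i}$ for the states and actions of the continuation from $x_i$. The per-step error is $e_t\coloneqq\norm{u_t-u^*_{t\mid t}}$.

\paragraph{Principle of optimality.}
The tail of a solution solves the tail problem. Also, the restriction of a continuation to $[i,n]$ solves the problem on $[i,n]$ with the true parameters and with its own time-$n$ state as the target. The second property holds when targets are imposed as terminal constraints, as in \cite{lin22}. It is required of the terminal objective in \cite[Lemmas~1 and~4]{adarep}, and we require it too.

\subsection{Assumptions and Notation}\label{sec:assumptions}
\paragraph{Regularity.}
The optimal states satisfy $\norm{x_t^*}\le D_{x^*}$. The true costs $f_t$ and $F_T$ are nonnegative and have $\ell$-Lipschitz gradients. The true dynamics satisfy
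\[
\norm{g_t(x,u)-g_t(x',u')}\le L_t\big(\norm{x-x'}+\norm{u-u'}\big).
\]

\paragraph{Perturbation bounds.}
Fix radii $R_2\ge R_1>0$, and let $\cB_t$ be the closed ball of radius $R_1$ around $x_t^*$. There are nonnegative summable kernels $q_1,q_2,q_3$ with the following property. For initial states $z,z'\in\cB_i$, targets within $R_2$ of $x_n^*$, and every stage $t$ of the problem,
\begin{align}
\norm{\psi_i^n(z,\xi)_{u_t}-\psi_i^n(z,\xi')_{u_t}}
&\le\sum_{j=i}^n\big(q_1(j-i)\norm z+q_2(j-i)\big)\norm{\xi_j-\xi_j'},\label{eq:param}\\
\norm{\psi_i^n(z,\xi)_{x_t/u_t}-\psi_i^n(z',\xi)_{x_t/u_t}}
&\le q_3(t-i)\norm{z-z'}.\label{eq:state}
\end{align}
The subscripts select the state or the action at stage $t$. The bounds apply to any choice of optimal solutions, so these solutions are unique (take $z=z'$). Fix $C\ge1$ with $\sum_jq_3(j)\le C$, and put
\[
a(j)\coloneqq(R_1+D_{x^*})q_1(j)+q_2(j),\qquad A\coloneqq\sum_{j\ge0}a(j),
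\]
with $a(j)=0$ for $j<0$.

\paragraph{Local tube.}
As in \cite{adarep}, errors are assumed small enough that the relevant states remain in the region where these bounds hold. Explicitly, with $p=p(t)$, the states $x_t$, $y_t$ and $x^*_{t\mid t-1}$ lie in $\cB_t$, and the targets $\bar y_p$ and $x^*_{n\mid t}$ lie within $R_2$ of $x_n^*$. The fixed-step bound also uses $x^*_{t\mid p}\in\cB_t$. Remark~\ref{rem:tube} derives the conditions on executed and clairvoyant states from the small-error condition of \cite{lin22}.

\paragraph{Representation.}
In the tube, $\norm{\phi(x)-\phi(x')}\ge c_\phi\norm{x-x'}$ with $c_\phi>0$. A threshold controller therefore has $\norm{x_t-y_t}\le\epsilon_t/c_\phi$ when it reuses a plan, and $x_t=y_t$ when it replans.

\paragraph{Mismatch weights.}
For $\tau<k$, let $\rho_{p,\tau}=\norm{\xi_{p+\tau\mid p}-\xi^*_{p+\tau}}$, or $0$ if $p+\tau\ge T$. Let $\rho_{p,k}\coloneqq2R_2$, which bounds the distance between two targets. The mismatch seen from time $t$ is
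\[
r_t\coloneqq\sum_{\tau=0}^k a(p+\tau-t)\,\rho_{p,\tau},\qquad p=p(t).
\]
The weights in \eqref{eq:mismatch} are the largest block averages of these coefficients:
\begin{equation}\label{eq:weights}
\omega_\tau\coloneqq\max_{1\le b\le k}\frac1b\sum_{j=0}^{b-1}a(\tau-j),\qquad c_k^2\coloneqq4R_2^2\,\omega_k .
\end{equation}
Thus $s_t^2=\sum_{\tau=0}^k\omega_\tau\rho_{p,\tau}^2$. Separating the cases $b\le k/2$ and $b>k/2$ gives $\omega_k\le\max\{\sup_{j>k/2}a(j),\,2A/k\}$, so $c_k\to0$ as the horizon grows.

\subsection{Detailed Statements and Proofs}\label{sec:proofs}
The three lemmas hold for every replanning rule. The norm of a sequence is the Euclidean norm of its concatenated entries, and
\[
J\coloneqq\Big(\sum_{t=0}^{T-1}L_t^2e_t^2\Big)^{1/2}.
\]

\begin{lemma}[Error of a cached action]\label{lem:action}
For every $t<T$, with $p=p(t)$,
\[
e_t\le r_t+C\norm{x_t-y_t}\qquad\text{and}\qquad\norm{u_t-u^*_{t\mid p}}\le\sqrt A\,s_t .
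\]
Moreover, $\sum_tr_t^2\le AS$.
\end{lemma}

\begin{proof}
Let $i\in\{p,t\}$. By the principle of optimality, $u_t$ and $u^*_{t\mid i}$ are the stage-$t$ actions of two problems on $[i,n]$. The first starts at $y_i$ with the cached parameters. The second starts at $x_i$ with the true parameters and, if $n<T$, the target $x^*_{n\mid i}$. Change the initial state by \eqref{eq:state}, and then the parameters by \eqref{eq:param}. Since $\norm{x_i}\le R_1+D_{x^*}$, this gives
\[
\norm{u_t-u^*_{t\mid i}}\le C\norm{x_i-y_i}+r_i .
\]
For $i=t$ this is the first claim, and for $i=p$ the right side equals $r_p$.

By Cauchy--Schwarz, $r_t^2\le A\sum_\tau a(p+\tau-t)\rho_{p,\tau}^2$. By \eqref{eq:weights}, the sum of $r_t^2$ over the first $b$ steps of a block is therefore at most $Abs_p^2$. As $s_t=s_p$ on the block, $b=1$ gives the second claim, and summing over whole blocks gives the third. \qed
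\end{proof}

\begin{lemma}[Contracting potential]\label{lem:potential}
The executed states satisfy $\norm{x-x^*}\le C^2J$.
\end{lemma}

\begin{proof}
Define
\[
V_t(z)\coloneqq\sum_{j=t}^T\norm{\psi_t^T(z,\xi^*)_{x_j}-x_j^*},\qquad P_t\coloneqq V_t(x_t).
\]
By \eqref{eq:state}, $V_t$ is $C$-Lipschitz on $\cB_t$. It vanishes at $x_t^*$, and its first term is $\norm{z-x_t^*}$. Hence
\[
\norm{x_t-x_t^*}\le P_t\le C\norm{x_t-x_t^*}.
\]
One step along the continuation deletes the first term, so
\[
V_{t+1}(x^*_{t+1\mid t})=P_t-\norm{x_t-x_t^*}\le(1-1/C)P_t .
\]
The states $x_{t+1}=g_t(x_t,u_t)$ and $x^*_{t+1\mid t}=g_t(x_t,u^*_{t\mid t})$ are at most $L_te_t$ apart. Therefore $P_{t+1}\le(1-1/C)P_t+CL_te_t$, which proves \eqref{eq:recursion}. Since $P_0=0$, the triangle inequality gives $\norm P\le(1-1/C)\norm P+CJ$. Thus $\norm{x-x^*}\le\norm P\le C^2J$. \qed
\end{proof}

\begin{lemma}[From distance to regret]\label{lem:regret}
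For every $\Delta\ge\sqrt{AS}+2C^3J$, the regret is at most $\sqrt{2\ell\,\cost(\OPT)}\,\Delta+\frac\ell2\Delta^2$.
\end{lemma}

\begin{proof}
Comparing both $u_t$ and $u_t^*$ with $u^*_{t\mid p}$, by Lemma~\ref{lem:action} and \eqref{eq:state} respectively, gives
\[
\norm{u_t-u_t^*}\le\sqrt A\,s_t+q_3(t-p)\norm{x_p-x_p^*}.
\]
The squares of $q_3(t-p)$ sum to at most $C^2$ on each block, so $\norm{u-u^*}\le\sqrt{AS}+C\norm{x-x^*}$. By Lemma~\ref{lem:potential}, the vectors $w=(x,u)$ and $w^*=(x^*,u^*)$ satisfy $\norm{w-w^*}\le\sqrt{AS}+(1+C)C^2J\le\Delta$.

Regard $\cost$ as a function of an unconstrained vector $w$. It is nonnegative, and it is $\ell$-smooth because its summands involve disjoint variables. With $G=\nabla\cost(w^*)$, every vector $v$ thus satisfies
\[
0\le\cost(w^*+v)\le\cost(\OPT)+\langle G,v\rangle+\tfrac\ell2\norm v^2 .
\]
Taking $v=-G/\ell$ gives $\norm G^2\le2\ell\,\cost(\OPT)$. Taking $v=w-w^*$ then gives the claim. \qed
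\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
When a plan is reused at time $t$, the inequality $z\mathrm e^{-z}\le1/\mathrm e$ gives
\[
L_t\norm{x_t-y_t}\le\frac{\epsilon_0}{c_\phi}\,L_t\,\mathrm e^{-\alpha_L\lambda L_t}\le\beta\coloneqq\frac{\epsilon_0}{\mathrm e\,c_\phi\lambda\alpha_L}.
\]
At replanning times the left side is zero. By Lemma~\ref{lem:action}, $L_te_t\le Lr_t+C\beta$ for all $t$, and hence
\begin{equation}\label{eq:J}
J\le L\sqrt{AS}+C\beta\sqrt T .
\end{equation}
Since $C,L\ge1$, Lemma~\ref{lem:regret} applies with $\Delta=3C^3L\sqrt{AS}+2C^4\beta\sqrt T$. This is the explicit bound, and \eqref{eq:target} follows because $S\le E$ and $\alpha_\delta>0$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:fixed}]
For $\MPC_{k,\epsilon}$, inequality \eqref{eq:J} holds with $\beta=L\epsilon/c_\phi$, and Lemma~\ref{lem:regret} gives the bound.

Now let all blocks have length at most $m$, and put $h_t=\norm{x_t-x^*_{t\mid p}}$. We have $h_p=0$, and Lemma~\ref{lem:action} gives $h_{t+1}\le L_t(h_t+\sqrt A\,s_p)$ within a block. Iterating yields $L_th_t\le mL^{(m)}\sqrt A\,s_t$. The tube condition gives $L_th_t\le2R_1L^{(m)}$, and multiplying the two estimates gives
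\[
(L_th_t)^2\le2R_1\sqrt A\;m(L^{(m)})^2s_t .
\]
The action $u^*_{t\mid p}$ starts the continuation from $x^*_{t\mid p}$. So Lemma~\ref{lem:action} and \eqref{eq:state} give $e_t\le\sqrt A\,s_t+Ch_t$. It follows that $J^2=O(m(L^{(m)})^2E)$, and Lemma~\ref{lem:regret} completes the proof. \qed
\end{proof}

\begin{remark}\label{rem:tube}
The potential also keeps the trajectory in the tube. Suppose that $L_te_t\le R_1/C^2$ for all $t$, as in \cite[Lemma~3.2]{lin22}. If $P_t\le R_1$, then $x_t\in\cB_t$, and $x^*_{t+1\mid t}$ is within $(1-1/C)R_1$ of $x^*_{t+1}$. Hence both $x^*_{t+1\mid t}$ and $x_{t+1}$ lie in $\cB_{t+1}$, and \eqref{eq:recursion} gives $P_{t+1}\le R_1$. By induction $P_t\le R_1$ for all $t$, so every executed state and its whole continuation lie in the tube.
\end{remark}

\section{An Example for the Mismatch Weights}\label{sec:example}
The kernel in $r_t$ is centered at the execution time $t$. The display in \cite[Lemma~4]{adarep} centers it at the planning time, which would suggest the weights $\omega_\tau=a(\tau)$ and $c_k=2R_2a(k)$. With these weights, \eqref{eq:target} cannot hold with a constant independent of $k$, even under both monitor conditions. The reason is that a plan followed to its end reaches its target, including a wrong one.

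\paragraph{System.}
Let $T=2k$, let $\phi$ be the identity, and let the state $(z_t,\eta_t)$ start at $(0,1)$. Take
\[
z_{t+1}=2z_t+u_t,\qquad\eta_{t+1}=\xi_t,\qquad f_t=u_t^2,\qquad F_T=3z_T^2 .
\]
The true parameters are $\xi_t^*=(-1)^{t+1}$, and the predictions are $\xi_t^*+2^{-k}$. A target with first coordinate $\zeta$ imposes $z_n=\zeta$, and the planner uses the target $(1,\eta_n^*)$. Here $L_t=2$ and $\cost(\OPT)=0$.

With terminal cost $F_T$, the optimal action is $-3z/2$. It halves $z$, and the total cost from $z$ is $3z^2$. With a target $h$ steps ahead, the $j$-th action from $z$ is
\[
3\cdot2^{h-1-j}\,\frac{\zeta-2^hz}{4^h-1},\qquad 0\le j<h,
\]
and the $j$-th state has derivative $2^{-j}(4^h-4^j)/(4^h-1)$ in $z$. So \eqref{eq:param} and \eqref{eq:state} hold globally with $q_1=0$ and $q_2(j)=q_3(j)=2^{1-j}$. We take $R_1=R_2=2$.

\paragraph{Execution.}
Set $\gamma=\alpha_\delta=\alpha_L=1$ and $\epsilon_0=\mathrm e^42^{-k}$. If the plans made at times $0$ and $k$ are followed to their ends, $z_t$ rises from $0$ to $1$ and then halves at each step. Along this run, $4/5\le\widehat L_t\le\sqrt5$, and $d_t=2^{-k}$ for $t\ge1$. Hence $d_t\le\epsilon_t$, and this is the run of AdaReP. Its second block costs $3$, so its regret is at least $3$.

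With the suggested weights, $s_t=O(2^{-k})$. Both monitor conditions then hold for $t\ge1$ with absolute constants, yet the right side of \eqref{eq:target} is $O(k2^{-k})$. With the weights \eqref{eq:weights}, $c_k^2$ has order $1/k$, and Theorem~\ref{thm:main} gives the correct order $O(1)$.

\end{document}
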